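# Linear Convergence without Source Conditions: A Characterization for Non-convex Regularization Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the sets of exact solutions on which Tikhonov regularization with one fixed regularization term converges at the rate $O(\delta)$ for every injective bounded linear operator, with constants depending on the solution and the operator. The solution space is the dual of a separable Banach space, and the residual is assumed to be weak\* lower semi-continuous, which is automatic in reflexive spaces. These sets are exactly the countable unions of finite-dimensional Lipschitz graphs. Equivalently, they are the sets on which some method converges linearly for a single completely continuous operator. On any other weak\* Borel set, every prescribed rate fails for a suitable operator, whatever method is used. As an application, we show that the anisotropic total variation plus a double well potential with at least linear growth away from the wells recovers rectilinear binary images without checkerboard contacts at the rate $O(\delta)$ in $L^1$. Non-convexity is essential here: a convex, lower semi-continuous regularization term has an operator independent rate for at most countably many positions of a single step.

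AMS classification scheme numbers: 65J20; 47A52, 49J52

Keywords: Tikhonov regularization, non-convex regularization, convergence rates, variational inequalities, Lipschitz graphs, phase separation.

## 1. Introduction

Tikhonov regularization approximates the solution $x^\dagger$ of an ill-posed equation $Fx=y^\dagger$, given data with $\|y^\delta-y^\dagger\|\le\delta$, by a minimizer $x_\alpha^\delta$ of

$$\mathcal T_\alpha(x,y^\delta):=\|Fx-y^\delta\|^2+\alpha\mathcal R(x).\tag{1}$$

Without information on $x^\dagger$, convergence can be arbitrarily slow [21]. Rates are therefore derived from source conditions, which tie the solution to the operator. For convex $\mathcal R$, the condition $\partial\mathcal R(x^\dagger)\cap\operatorname{Ran}F^*\ne\emptyset$ yields a rate in the Bregman distance [7], and it can be recast as a variational inequality [16]. Grasmair [13] carried this approach over to non-convex $\mathcal R$ by means of abstract convexity; see [19] for an application to polyconvex integrands. Under mild assumptions some variational inequality always holds [11], but the resulting rate depends on $F$.

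One result in [13] is of a different kind. For a penalty such as $\sum_\lambda|x_\lambda|^q$ with $q<1$, every sparse solution is recovered at the rate $O(\delta)$ from every injective operator [13, Theorem 5.2(i)]; see also [6, 14]. No range condition appears, and the degree of ill-posedness affects only the constant. Flemming and Gerth [12] obtained the same conclusion for $q=1$. In contrast, the treatment of phase separation in [13, Example 4.4] needs both a range condition and an operator inequality. One would like to know which classes of solutions behave like the sparse vectors, whether other classes admit slower rates independent of the operator, and whether non-convexity is ever needed. We answer these three questions for solutions in the dual of a separable Banach space and operators with weak\* lower semi-continuous residual.

The main results are Theorems 3.3 and 3.5. The first states that a set $\Sigma$ admits a regularization term with a linear rate for all such injective operators if and only if $\Sigma$ is a countable union of finite-dimensional Lipschitz graphs. It also contains a transfer principle: if *any* method converges linearly on $\Sigma$ for *one* completely continuous operator, then Tikhonov regularization with one fixed term does so for *all* of these injective operators. The second theorem shows that on weak\* Borel sets there is nothing between the linear rate and arbitrarily slow convergence. The linear case includes all finite neural networks with ReLU or analytic activation in $L^2$, without any identifiability assumption (Example 2.5).

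Section 4 treats phase separation. With the anisotropic total variation and wells of at least linear growth, the functional of [13, Example 4.4] recovers rectilinear binary images without checkerboard contacts at a linear rate in $L^1$. No source condition or minimal distance between edges is needed. Section 5 shows that convex terms cannot achieve this, already for a single step on an interval.

Several ingredients have predecessors. Lipschitz stability on finite-dimensional spaces and manifolds is studied in [1, 4]. For a fixed operator and model set, the connection between stable decoders and lower Lipschitz bounds is analysed in [5]. Linear rates for convex terms are related to non-degenerate source conditions and sharp minima in [10, 15], and shape recovery by total variation under such a source condition is proved in [9]. Limitations of convex penalties in finite dimensions are studied in [8, 23]. To our knowledge, the characterization, the dichotomy, and the theorems of Sections 4 and 5 are new.

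## 2. Lipschitz Graphs and Sharp Regularization Terms

Throughout, $X=Z^*$ is the dual of a separable real Banach space $Z\neq\{0\}$, and $x_n\rightharpoonup x$ denotes weak\* convergence. This covers separable Hilbert spaces, $\ell^1$, $L^q([0,1]^d)$ with $1<q\le\infty$, and the space $\mathcal M([0,1]^d)$ of Radon measures, whose norm extends the $L^1$ norm. Bounded sequences in $X$ have weak\* convergent subsequences. The letter $Y$ denotes an arbitrary Banach space.

**Definition 2.1** *A bounded linear operator $F\colon X\to Y$ is* admissible *if it is injective and $x\mapsto\|Fx-y\|$ is sequentially weak\* lower semi-continuous for every $y\in Y$. A bounded linear operator $T\colon X\to Y$ is* completely continuous *if $x_n\rightharpoonup0$ implies $\|Tx_n\|\to0$. A* regularization term *is a proper functional $\mathcal R\colon X\to[0,\infty]$ with weak\* compact sublevel sets.*

If $X$ is reflexive, the first two notions mean "injective" and "compact". Injective, completely continuous operators are always admissible. For admissible $F$ and a regularization term $\mathcal R$, the functional (1) attains its minimum by the direct method.

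We fix a sequence $(z_k)$ that is dense in the unit ball of $Z$ and set

$$p_n(h):=\max_{k\le n}|\langle h,z_k\rangle|,\qquad C_n:=\{h\in X:\|h\|\le n\,p_n(h)\}.$$

The sets $C_n$ form an increasing sequence of closed cones. A bounded sequence with $p_n(h_n)\to0$ converges weak\* to zero. The following estimates are versions of Ehrling's lemma.

**Lemma 2.2** *Let $\varepsilon>0$.*

*(i) If $F$ is admissible and $n\in\mathbb N$, there is $\gamma>0$ such that $n\,p_n(h)\le\varepsilon\|h\|+\gamma\|Fh\|$ for all $h\in X$.*

*(ii) If $T$ is completely continuous, there is $n\in\mathbb N$ such that $\|Th\|\le\varepsilon\|h\|+n\,p_n(h)$ for all $h\in X$.*

Proof: If (i) fails, there are unit vectors $h_j$ with $n\,p_n(h_j)>\varepsilon+j\|Fh_j\|$. The weak\* limit $h$ of a subsequence satisfies $Fh=0$ and $n\,p_n(h)\ge\varepsilon$, contradicting injectivity. If (ii) fails, there are unit vectors with $\|Th_n\|>\varepsilon+n\,p_n(h_n)$. Then $h_n\rightharpoonup0$, although $\|Th_n\|>\varepsilon$. □

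**Definition 2.3** *A set $S\subset X$ is* narrow *if $S\subset C_n$ for some $n$. A set $K\subset X$ is a* (finite-dimensional) Lipschitz graph *if $K-K$ is narrow. A countable union of Lipschitz graphs is called* $\sigma$-Lipschitz.

Thus the points of a Lipschitz graph depend Lipschitz continuously on finitely many of their linear coordinates, which may range over an arbitrary subset of $\mathbb R^n$. Subsets and closures of Lipschitz graphs are Lipschitz graphs, and closed, bounded ones are compact.

A set $S$ fails to be narrow if and only if there are $h_j\in S\setminus\{0\}$ with $h_j/\|h_j\|\rightharpoonup0$. Hence these notions do not depend on the choice of $(z_k)$. By Lemma 2.2(ii), $S$ is narrow whenever $\|h\|\le C\|Th\|$ on $S$ for a completely continuous $T$.

**Proposition 2.4** *Let $U\subset\mathbb R^d$ be open and $G\colon U\to X$ locally Lipschitz. Assume that $\langle G(\cdot),z\rangle$ is real analytic for all $z$ in a dense subspace of $Z$. Then $G(U)$ is $\sigma$-Lipschitz.*

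Proof: Choose the $z_k$ in this subspace and put $g_k:=\langle G(\cdot),z_k\rangle$. We use induction on $d$, the case $d=0$ being trivial, and may assume $U$ connected. Let $r$ be the largest dimension of $\operatorname{span}\{\nabla g_k(s):k\in\mathbb N\}$ for $s\in U$. If $r=0$, then $G$ is constant. Otherwise there is a map $a=(g_{k_1},\dots,g_{k_r})$ whose Jacobian has an $r\times r$ minor $J\not\equiv0$.

Near a point where $J\ne0$, complete $a$ to analytic coordinates $(a,b)$ ranging over a box on which $G$ is Lipschitz. By maximality of $r$, we have $\partial_bg_k=0$ for all $k$. Hence $G$ is a Lipschitz function of $a$ alone, and the image of the box is a Lipschitz graph. Countably many such boxes cover $\{J\ne0\}$.

Each zero of $J$ has finite order and therefore lies on one of the analytic hypersurfaces $\{\partial^\nu J=0,\ \nabla\partial^\nu J\ne0\}$, where $\nu$ is a multi-index. These are covered by countably many analytic images of open subsets of $\mathbb R^{d-1}$, to which the induction hypothesis applies. □

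**Example 2.5** The following sets are $\sigma$-Lipschitz.

(i) *All finite neural networks with a given real analytic activation, in $L^2([0,1]^d)$.* Apply Proposition 2.4 to each architecture.

(ii) *All finite linear combinations of indicator functions of non-degenerate simplices with vertices in $(0,1)^d$, in $\mathcal M([0,1]^d)$.* They depend locally Lipschitz continuously on coefficients and vertices, and their integrals against polynomials are locally polynomial in these parameters.

(iii) *All continuous functions with finitely many affine pieces, and hence all finite ReLU networks, in $L^q([0,1]^d)$ with $1<q\le\infty$.* Such a function can be written as $x=\max_j\min_{i\in S_j}\ell_i$, where $\ell_1,\dots,\ell_m$ are its distinct affine pieces and $S_j\subset\{1,\dots,m\}$ [20]. Choose balls $B_i$ with rational centres and radii on which $x=\ell_i$. There are countably many possible data $(S_j),(B_i)$. Two functions with the same data satisfy $\|x-x'\|_\infty\le\max_i\|\ell_i-\ell_i'\|_\infty$. The right hand side is controlled by the moments of $x-x'$ of order at most one on the balls $B_i$.

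We next define the corresponding property of a regularization term.

**Definition 2.6** *A regularization term $\mathcal R$ is* sharp *at $x^\dagger\in\operatorname{Dom}\mathcal R$ if there are $\beta>0$ and $n\in\mathbb N$ such that*

$$\beta\|x-x^\dagger\|\le\mathcal R(x)-\mathcal R(x^\dagger)+n\,p_n(x-x^\dagger)\tag{2}$$

*whenever $\mathcal R(x)\le\mathcal R(x^\dagger)+1$.*

By Lemma 2.2(ii), this is again independent of $(z_k)$. In the language of [13], let $W$ consist of the functions $-n\,p_n(\cdot-x_0)$. Then the right hand side of (2) is a $W$-Bregman distance, and we require that it dominates the norm. No operator enters the definition.

**Example 2.7** Let $X=\ell^1$ and $\mathcal R(x)=\sum_\lambda|x_\lambda|^q$ with $0<q\le1$. On a sublevel set we have $|x_\lambda|^q\ge c|x_\lambda|$. Moreover, $|t|^q-|t_0|^q\ge-|t_0|^{q-1}|t-t_0|$ for $t_0\ne0$. Hence $\mathcal R$ is sharp at every finitely supported sequence.

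**Lemma 2.8** *If a regularization term $\mathcal R$ is not sharp at $x^\dagger\in\operatorname{Dom}\mathcal R$, there are $x_n=x^\dagger+h_n$ with $h_n\ne0$ such that*

$$x_n\rightharpoonup x^\dagger,\qquad\mathcal R(x_n)\to\mathcal R(x^\dagger),\qquad\mathcal R(x_n)-\mathcal R(x^\dagger)\le\|h_n\|/n.\tag{3}$$

*If this sequence satisfies $\mathcal R(x_n)-\mathcal R(x^\dagger)\ge-C\|h_n\|$ for large $n$, then also $h_n/\|h_n\|\rightharpoonup0$.*

Proof: Choose $x_n$ in the sublevel set with

$$\mathcal R(x_n)-\mathcal R(x^\dagger)+n\,p_n(h_n)<\|h_n\|/n.$$

The sequence is bounded and $\mathcal R\ge0$, so $p_n(h_n)\to0$. Together with lower semi-continuity this gives (3). Under the additional assumption, $p_n(h_n)\le(C+1)\|h_n\|/n$. □

## 3. Convergence Rates without Source Conditions

All rates below are uniform over the data $y^\delta$ and the choice of minimizer. Their constants may depend on $x^\dagger$ and $F$.

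**Theorem 3.1** *Let $\mathcal R$ be sharp at $x^\dagger$ and choose $\alpha\sim\delta$. Then $\|x_\alpha^\delta-x^\dagger\|=O(\delta)$ in each of the following cases:*

*(i) $F$ is admissible.*

*(ii) $F$ is non-linear, the residuals $\|F(\cdot)-y\|$, extended by $+\infty$ outside $\operatorname{Dom}F$, are sequentially weak\* lower semi-continuous, $x^\dagger$ is the only solution of $F(x)=y^\dagger$, and there is an admissible $F'$ with $F(x)-y^\dagger=F'(x-x^\dagger)+o(\|x-x^\dagger\|)$ on $\operatorname{Dom}F$.*

Proof: (i) Lemma 2.2(i) turns (2) into the variational inequality

$$\tfrac\beta2\|x-x^\dagger\|\le\mathcal R(x)-\mathcal R(x^\dagger)+\gamma\|F(x-x^\dagger)\|.\tag{4}$$

We now argue as in [13, 16]. With $r:=\|Fx_\alpha^\delta-y^\delta\|$, minimality gives

$$r^2+\alpha\mathcal R(x_\alpha^\delta)\le\delta^2+\alpha\mathcal R(x^\dagger).\tag{5}$$

For $\delta^2\le\alpha$, inequality (4) therefore applies to $x_\alpha^\delta$, and

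$$\tfrac\beta2\|x_\alpha^\delta-x^\dagger\|\le\frac{\delta^2-r^2}{\alpha}+\gamma(r+\delta)\le\frac{\delta^2}\alpha+\gamma\delta+\frac{\gamma^2\alpha}4.$$

(ii) Take any sequence of minimizers $x_j$ with noise levels $\delta_j\to0$. By (5), we have $\limsup\mathcal R(x_j)\le\mathcal R(x^\dagger)$ and $F(x_j)\to y^\dagger$. Every weak\* cluster point solves the equation, so $x_j\rightharpoonup x^\dagger$. Now (2) gives $\|x_j-x^\dagger\|\to0$. For large $j$, the linearization error in (4), applied with $F'$, is thus absorbed by replacing $\beta/2$ with $\beta/4$. The proof concludes as before. □

**Remark 3.2** Inequality (4) persists, with a smaller $\beta$, under small perturbations of $F$ in the operator norm. If $F$ is admissible and completely continuous and $Y$ is a Hilbert space, finitely many coordinates of the data therefore suffice for the linear rate. Their number depends on $x^\dagger$.

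For converse statements we allow arbitrary reconstruction procedures. A *method* for $F$ is any family of maps $A_\delta\colon Y\to X$, $\delta>0$. Its error is

$$e(x^\dagger,\delta):=\sup\{\|A_\delta(y)-x^\dagger\|:\|y-Fx^\dagger\|\le\delta\}.$$

An *index function* is a continuous, non-decreasing $\varphi\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at zero.

Suppose that $e(x,\delta)=O(\varphi(\delta))$ for each $x\in\Sigma$. Then $\Sigma$ is the union of the sets

$$\Sigma_m:=\{x\in\Sigma:e(x,\delta)\le m\varphi(\delta)\text{ for }0<\delta\le1/m\},$$

and for $x,x'\in\Sigma_m$ we have

$$\|F(x-x')\|<1/m\quad\Longrightarrow\quad\|x-x'\|\le2m\,\varphi(\|F(x-x')\|).\tag{6}$$

Indeed, for $\|F(x-x')\|<\delta\le1/m$, the element $A_\delta(Fx)$ lies within $m\varphi(\delta)$ of both points.

**Theorem 3.3** *For a non-empty set $\Sigma\subset X$ the following are equivalent:*

*(a) $\Sigma$ is $\sigma$-Lipschitz.*

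*(b) There is a regularization term that is sharp at every point of $\Sigma$.*

*(c) There is a regularization term such that, for every admissible $F$ and every $x^\dagger\in\Sigma$, the choice $\alpha\sim\delta$ yields $\|x_\alpha^\delta-x^\dagger\|=O(\delta)$.*

*(d) For some completely continuous operator $T$, some method satisfies $e(x^\dagger,\delta)=O(\delta)$ at every $x^\dagger\in\Sigma$.*

*If $X$ is a Hilbert space, the term in (b) and (c) can be chosen real valued and Lipschitz on bounded sets.*

Proof: *(a) ⇒ (b).* Cover $\Sigma$ by non-empty compact Lipschitz graphs $K_1,K_2,\dots$. As in complexity penalization [3], we charge each point according to the first set containing it. Let

$$m(x):=\inf\{m:x\in K_m\}\in\mathbb N\cup\{\infty\},\qquad\mathcal R(x):=\|x\|+\Bigl(1-\frac1{m(x)}\Bigr).$$

Each sublevel set of the second summand is $X$ or a finite union of the $K_m$. Hence both summands are weak\* lower semi-continuous, and $\mathcal R$ is a regularization term.

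Suppose it is not sharp at $x^\dagger\in\Sigma$, and take the sequence from Lemma 2.8. Since $\mathcal R(x_n)\to\mathcal R(x^\dagger)$, both summands converge separately. Thus $m(x_n)=m(x^\dagger)=:m$ for large $n$. It follows that $\mathcal R(x_n)-\mathcal R(x^\dagger)\ge-\|h_n\|$, so $h_n/\|h_n\|\rightharpoonup0$. This is impossible, because $h_n$ lies in the narrow set $K_m-K_m$.

If $X$ is a Hilbert space, we use instead

$$\mathcal R(x):=\|x\|^2+\sum_m\omega_md_m(x),\qquad d_m(x):=\operatorname{dist}(x,K_m),\tag{7}$$

with $\omega_m>0$ and $\sum_m\omega_m(1+d_m(0))<\infty$. The distance to a compact set is weakly lower semi-continuous. Thus $\mathcal R$ is a regularization term, and it is Lipschitz on bounded sets. If it is not sharp at $x^\dagger\in\Sigma$, Lemma 2.8 gives (3) with $u_n:=h_n/\|h_n\|\rightharpoonup0$. Fix $m$, let $k_n\in K_m$ be nearest to $x_n$, and put

$$q_{m,n}:=\frac{d_m(x_n)-d_m(x^\dagger)}{\|h_n\|}\ge-1.$$

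If $x^\dagger\notin K_m$, the vectors $v_n:=(x^\dagger-k_n)/\|x^\dagger-k_n\|$ lie in a compact set. From $d_m(x_n)\ge\langle v_n,x_n-k_n\rangle$ we obtain $q_{m,n}\ge\langle v_n,u_n\rangle\to0$.

If $x^\dagger\in K_m$ and $K_m-K_m\subset C_N$, then

$$\|h_n\|\le d_m(x_n)+Np_N(k_n-x^\dagger)\le(N+1)d_m(x_n)+Np_N(h_n).$$

Hence $\liminf_nq_{m,n}\ge1/(N+1)$. This case occurs for at least one $m$.

Finally, $(\|x_n\|^2-\|x^\dagger\|^2)/\|h_n\|\ge2\langle x^\dagger,u_n\rangle\to0$. Fatou's lemma gives $\liminf_n(\mathcal R(x_n)-\mathcal R(x^\dagger))/\|h_n\|>0$, contradicting (3).

*(b) ⇒ (c).* This is Theorem 3.1.

*(c) ⇒ (d).* Take $Tx:=(2^{-k}\langle x,z_k\rangle)_k\in\ell^2$.

*(d) ⇒ (a).* The range of $T$ is separable. Hence each $\Sigma_m$ splits into countably many pieces whose images under $T$ have diameter less than $1/m$. On each piece, (6) gives $\|x-x'\|\le2m\|T(x-x')\|$. Thus each piece is a Lipschitz graph. □

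Since (a) is stable under countable unions, one regularization term can inherit the points of linear convergence of countably many methods for countably many completely continuous operators.

To show that slower rates give no further sets, we need injective operators that almost annihilate prescribed directions. Their construction is related to the selection of weak\* basic sequences in [17].

**Lemma 3.4** *Let $S_1,S_2,\ldots\subset X$ be sets that are not narrow, and let $\tau_j\colon S_j\setminus\{0\}\to(0,\infty)$ be arbitrary functions. Then there are $h_j\in S_j\setminus\{0\}$ and an injective, completely continuous $F\colon X\to\ell^2$ such that $\|Fh_j\|<\tau_j(h_j)$ for all $j$.*

Proof: Zero is a weak\* limit of normalized elements of each $S_j$. We can therefore choose inductively $h_j\in S_j\setminus\{0\}$ and $v_j\in Z$ such that, with $u_j:=h_j/\|h_j\|$,

$$\|v_j\|\le2,\quad\langle u_j,v_j\rangle=1,\quad|\langle u_j,z_i\rangle|\le8^{-j}\ (i\le j),\quad|\langle u_j,v_l\rangle|\le8^{-j}\ (l<j).$$

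For fixed $i$, consider the system

$$c_j+\sum_{l\ge i,\ l\ne j}\langle u_j,v_l\rangle c_l=\langle u_j,z_i\rangle,\qquad j\ge i,$$

in the sequence space with norm $\sup_{j\ge i}8^j|c_j|$. The right hand side has norm at most one. The terms with $l<j$ and $l>j$ define operators of norm at most $1/7$ and $2/7$, respectively. Hence there is a solution of norm at most $7/4$. The element $f_i:=z_i-\sum_{l\ge i}c_lv_l\in Z$ satisfies

$$\|f_i-z_i\|\le4\cdot8^{-i},\qquad\langle u_j,f_i\rangle=0\quad\text{for }j\ge i.$$

In particular, $\|f_i\|\le2$. Every point of the unit ball of $Z$ is the limit of a subsequence of $(z_i)$, and hence of $(f_i)$. Thus the $f_i$ separate the points of $X$.

Choose $0<\sigma_i\le2^{-i-1}$ with $\sigma_i\|h_j\|\le2^{-i-1}\tau_j(h_j)$ for all $j<i$, and define $Fx:=(\sigma_i\langle x,f_i\rangle)_i$. This operator is injective and completely continuous, and

$$\|Fh_j\|\le\sum_{i>j}2\sigma_i\|h_j\|<\tau_j(h_j).\qquad\square$$

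We call $\Sigma\subset X$ a *Suslin set* if it is the image of a Polish space under a weak\* continuous map. Closed balls in $X$ are compact and metrizable in the weak\* topology, and Borel subsets of Polish spaces are continuous images of Polish spaces [18]. Hence all weak\* Borel sets are Suslin, as are all norm Borel sets if $X$ is separable.

**Theorem 3.5** *Let $\Sigma$ be a Suslin set that is not $\sigma$-Lipschitz, and let $\varphi$ be an index function. Then there is an injective, completely continuous $F\colon X\to\ell^2$ such that every method for $F$ satisfies*

$$\limsup_{\delta\to0}\frac{e(x^\dagger,\delta)}{\varphi(\delta)}=\infty\qquad\text{for some }x^\dagger\in\Sigma.$$

Proof: Write $\Sigma=g(P)$ with $P$ Polish and $g$ weak\* continuous. We begin with a standard reduction from descriptive set theory; compare [22]. Let $P_0$ be the union of all open subsets of $P$ with $\sigma$-Lipschitz image. By the Lindelöf property, $g(P_0)$ is $\sigma$-Lipschitz. Thus $P':=P\setminus P_0$ is closed and non-empty. No non-empty, relatively open subset of $P'$ is mapped onto a Lipschitz graph, since otherwise it would be contained in $P_0$.

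Let $(U_j)$ run through a countable base of non-empty open subsets of $P'$, with each set repeated infinitely often. The sets $S_j:=g(U_j)-g(U_j)$ are not narrow. Choose $\tau_j(h)\in(0,1/j]$ with $j\varphi(\tau_j(h))<\|h\|$. Lemma 3.4 provides $F$ and $h_j\in S_j$ with

$$\|Fh_j\|<1/j,\qquad\|h_j\|>j\varphi(\|Fh_j\|).\tag{8}$$

Suppose a method has the rate $O(\varphi(\delta))$ at every point of $\Sigma$. By Baire's theorem, the closure of some $P'\cap g^{-1}(\Sigma_m)$ contains a member $U$ of the base. The map $F\circ g$ is norm continuous, and the norm of $X$ is weak\* lower semi-continuous. Hence (6) extends to all $x,x'\in g(U)$. This contradicts (8) for $j\ge2m$ with $U_j=U$. □

**Remark 3.6** The conclusion holds for every set containing a norm continuous, injective image of the Hilbert cube. If this image were $\sigma$-Lipschitz, Baire's theorem would give a continuous injection of a non-empty open subset of the cube into some $\mathbb R^n$, contradicting invariance of domain. In particular, there is no operator independent rate on the class of all binary images with smooth interfaces in dimension $d\ge2$.

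We also need a negative criterion for a given functional at a given point. For a proper, norm lower semi-continuous $\mathcal R\colon X\to\mathbb R\cup\{\infty\}$, put

$$E(x^\dagger,\delta):=\sup_{\|y-Fx^\dagger\|\le\delta}\ \inf\{\|x-x^\dagger\|:\alpha>0,\ x\in\arg\min\mathcal T_\alpha(\cdot,y)\},$$

with $\inf\emptyset=\infty$. This is a lower bound for the error of every parameter choice, even one that knows $x^\dagger$.

**Definition 3.7** *Let $L(x^\dagger):=\{x:\mathcal R(x)<\mathcal R(x^\dagger)\}\cup\arg\min\mathcal R$. The point $x^\dagger$ is* slow *for $\mathcal R$ if $L(x^\dagger)-x^\dagger$ is not narrow or if $x^\dagger$ lies outside the norm closure of $\operatorname{Dom}\mathcal R$.*

**Proposition 3.8** *Given countably many slow points and an index function $\varphi$, there is an injective, completely continuous $F\colon X\to\ell^2$ such that $\limsup_{\delta\to0}E(x,\delta)/\varphi(\delta)=\infty$ for all $x$ in a norm $G_\delta$ set containing these points.*

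Proof: On the open set $X\setminus\overline{\operatorname{Dom}\mathcal R}$ the conclusion holds for every $F$. List the remaining points, if any, as $(x_j^\dagger)$, each infinitely often, and set $S_j:=L(x_j^\dagger)-x_j^\dagger$.

Let $h\in S_j\setminus\{0\}$ and $x=x_j^\dagger+h$. For any injective $F$ and any $\alpha>0$, a minimizer $\tilde x$ of $\mathcal T_\alpha(\cdot,Fx)$ satisfies

$$\|F(\tilde x-x)\|^2+\alpha\mathcal R(\tilde x)\le\alpha\mathcal R(x).$$

If $x$ minimizes $\mathcal R$, then $\tilde x=x$. Otherwise $\tilde x$ lies in the closed set $\{\mathcal R\le\mathcal R(x)\}$, which does not contain $x_j^\dagger$. In both cases $\|\tilde x-x_j^\dagger\|\ge2\rho_j(h)$ for some $\rho_j(h)>0$ independent of $F$ and $\alpha$.

Apply Lemma 3.4 with $\tau_j(h)\le1/j$ so small that $j\varphi(\tau_j(h))\le\rho_j(h)$, and put $\delta_j:=\tau_j(h_j)$. The set

$$O_j:=\{x:\|x-x_j^\dagger\|<\rho_j(h_j),\ \|F(x-x_j^\dagger-h_j)\|<\delta_j\}$$

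is an open neighbourhood of $x_j^\dagger$ on which $E(x,\delta_j)\ge j\varphi(\delta_j)$. The conclusion therefore holds on $\bigcap_J\bigcup_{j\ge J}O_j$. □

## 4. Regularization for Phase Separation

Let $\Omega=(0,1)^d$ and $X=\mathcal M(\bar\Omega)$. We consider

$$\mathcal R(x)=\int_\Omega f(x(s))\,ds+\sum_{i=1}^d|D_ix|(\Omega)\tag{9}$$

for $x\in BV(\Omega)$, and $\mathcal R(x)=\infty$ otherwise. We assume that $f\colon\mathbb R\to[0,\infty]$ is lower semi-continuous and that, for some $c>0$,

$$f(\pm1)=0,\qquad f(t)\ge c\,\bigl||t|-1\bigr|\quad\text{for all }t.\tag{10}$$

Examples are $f(t)=|t^2-1|$ and the double obstacle potential. The sublevel sets of $\mathcal R$ are compact in $L^1$, so $\mathcal R$ is a regularization term. We refer to [2] for compactness and slicing in $BV$.

**Definition 4.1** *A function $x^\dagger\colon\Omega\to\{\pm1\}$ is* rectilinear *if it is constant on the cells of a finite grid of axis-parallel hyperplanes. It has* no checkerboard contacts *if, for each $i$, the positive and negative parts of $D_ix^\dagger$ have disjoint supports in $\bar\Omega$.*

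The grid is arbitrary and unknown to the method. For $d=1$, every binary function with finitely many jumps qualifies. For $d=2$, the second condition excludes only vertices at which four cells meet with alternating signs.

**Theorem 4.2** *Assume (10), and let $x^\dagger$ be rectilinear without checkerboard contacts. Then (9) is sharp at $x^\dagger$. Consequently, for every admissible $F$ and $\alpha\sim\delta$,*

$$\|x_\alpha^\delta-x^\dagger\|_{L^1}=O(\delta).$$

Proof: Consider fields $\zeta\in C^1(\bar\Omega;[-1,1]^d)$ such that $\zeta_i=\pm1$ near the support of $(D_ix^\dagger)^\pm$, and $\zeta_i=0$ where $s_i\in\{0,1\}$. They exist by Definition 4.1. Integration by parts gives

$$\mathcal R(x)-\mathcal R(x^\dagger)+\langle x-x^\dagger,\operatorname{div}\zeta\rangle=\int_\Omega f(x)\,ds+\sum_i\Bigl(|D_ix|(\Omega)-\int_\Omega\zeta_i\,dD_ix\Bigr).\tag{11}$$

All terms on the right are non-negative. In particular, $\mathcal R(x)-\mathcal R(x^\dagger)\ge-C\|x-x^\dagger\|$.

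Suppose $\mathcal R$ is not sharp at $x^\dagger$. Take $x_n=x^\dagger+h_n$ from Lemma 2.8 and put $\varepsilon_n:=\|h_n\|$. Then $h_n/\varepsilon_n\rightharpoonup0$. By (3), every term on the right of (11), evaluated at $x_n$, is $o(\varepsilon_n)$ for every field $\zeta$ as above. In particular,

$$\int_\Omega\bigl||x_n|-1\bigr|\,ds=o(\varepsilon_n).\tag{12}$$

*Localization.* For $a\in\bar\Omega$, let $I$ be the set of indices $i$ with $a\in\operatorname{supp}D_ix^\dagger$. Let $Q:=\{s\in\bar\Omega:\max_i|s_i-a_i|<\rho\}$ with $\rho$ small. On $Q$, the function $x^\dagger$ depends only on the signs of $s_i-a_i$, $i\in I$. After reflecting coordinates, it is non-decreasing in each of them. For small $\rho$ we can choose $\zeta$ such that, on $Q$, we have $\zeta_i=1$ for $i\in I$ and $\zeta_i=0$ for $i\notin I$. Hence

$$(D_ix_n)^-(Q)=o(\varepsilon_n)\quad(i\in I),\qquad|D_ix_n|(Q)=o(\varepsilon_n)\quad(i\notin I).\tag{13}$$

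Truncating $x_n$ to $[-1,1]$ changes it by $o(\varepsilon_n)$ in $L^1$ and preserves (12) and (13). We may thus assume $|x_n|\le1$, with $\|h_n\|/\varepsilon_n\to1$ and $h_n/\varepsilon_n\rightharpoonup0$. Then

$$h_n^+=(1+x_n)\chi_{\{x^\dagger=-1\}},\qquad h_n^-=(1-x_n)\chi_{\{x^\dagger=1\}}.$$

Along a subsequence, $h_n^+/\varepsilon_n$ and $h_n^-/\varepsilon_n$ converge weak\* to the same non-negative measure $\mu$, of mass $1/2$. We claim that, for every $a$,

$$\mu(Q\cap H)=0,\qquad\text{where }H:=\{s:s_i=a_i\text{ for all }i\in I\}.\tag{14}$$

This yields a contradiction. Indeed, the grid partitions $\bar\Omega$ into finitely many relatively open faces of various dimensions, and the face through $a$ lies in $H$. Each face is therefore covered by countably many null sets of the form (14), so $\mu=0$.

*The case $I=\emptyset$.* One of the sequences $h_n^\pm$ vanishes on $Q$, and thus $\mu(Q)=0$.

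*The case $I=\{i\}$.* Average $x_n$ on $Q$ over the variables other than $s_i$. By (13) and the Poincaré inequality, the average differs from $x_n$ by $o(\varepsilon_n)$ in $L^1(Q)$, and its negative variation is $o(\varepsilon_n)$. Hence there is a non-decreasing function $m_n(s_i)$ with $\|x_n-m_n\|_{L^1(Q)}=o(\varepsilon_n)$.

Let $b_n:=\operatorname{sgn}m_n$, with $\operatorname{sgn}0:=1$. By (12), also $\|x_n-b_n\|_{L^1(Q)}=o(\varepsilon_n)$. Both $b_n$ and $x^\dagger$ are non-decreasing binary functions of $s_i$, so their difference does not change sign on $Q$. For each $n$, one of the two integrals $\int_Qh_n^\pm\,ds$ is therefore at most $\|x_n-b_n\|_{L^1(Q)}$. Since $Q$ is relatively open, $\mu(Q)=0$.

*The case $|I|\ge2$.* The hyperplanes $s_i=a_i$, $i\in I$, divide $Q$ into orthants. Changing the sign of all functions and reflecting these variables preserves the monotonicity and (13), and interchanges $h_n^+$ and $h_n^-$. It also interchanges the two distinct functions $\max_{i\in I}\operatorname{sgn}(s_i-a_i)$ and $\min_{i\in I}\operatorname{sgn}(s_i-a_i)$. We may thus assume that $x^\dagger$ is not the first of them.

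Let $O$ be an orthant on which $x^\dagger=-1$. Then there is $i\in I$ such that $x^\dagger=-1$ on $Q\cap(O+\mathbb R_{\ge0}e_i)$. If $O$ has a positive coordinate, take that one. If it has none and no such $i$ existed, monotonicity would force $x^\dagger$ to be the excluded function.

Let $0<\eta<\rho/2$, and consider a line through $O$ parallel to $e_i$. The value of $1+x_n$ at a point with $|s_i-a_i|<\eta$ is at most its mean over $\rho/2<s_i-a_i<\rho$, plus the negative variation of $x_n$ along the line within $Q$. This holds almost everywhere, and $1+x_n=h_n^+$ on the segment over which we average. Integration gives

$$\int_{O\cap\{|s_i-a_i|<\eta\}}h_n^+\,ds\le2\eta\Bigl(\frac2\rho\|h_n\|+(D_ix_n)^-(Q)\Bigr).$$

Summing over these orthants and passing to the limit, we obtain

$$\mu\bigl(Q\cap\{|s_i-a_i|<\eta\text{ for all }i\in I\}\bigr)\le2^{d+2}\eta/\rho.$$

Letting $\eta\to0$ proves (14). The rate follows from Theorem 3.1. □

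**Example 4.3** Convolution with any non-zero $k\in L^2(\mathbb R^d)$ is admissible as an operator into $L^2(\mathbb R^d)$. It is injective because the Fourier transform of a compactly supported measure is entire. Theorem 4.2 therefore gives a linear $L^1$ rate for Gaussian deblurring and for band-limited data with an arbitrarily low cut-off frequency.

**Remark 4.4** The growth condition (10) cannot be replaced by quadratic growth at the wells. Let $d=1$, let $f(t)=(t^2-1)^2$ as in [13], and let $x^\dagger=\operatorname{sgn}(\cdot-a)$ with $0<a<1$. Define $x_\varepsilon$ as $(1-\varepsilon)x^\dagger$ on $(a-\varepsilon,a+\varepsilon)$ and as $(1-5\varepsilon^3)x^\dagger$ elsewhere. For small $\varepsilon$,

$$\mathcal R(x_\varepsilon)-\mathcal R(x^\dagger)\le-10\varepsilon^3+8\varepsilon^3+100\varepsilon^6<0.$$

Moreover, $\|x_\varepsilon-x^\dagger\|\ge2\varepsilon^2$, whereas $\langle x_\varepsilon-x^\dagger,z\rangle=O(\varepsilon^3)$ for Lipschitz $z$. Thus $x^\dagger$ is slow, and Proposition 3.8 excludes every operator independent rate.

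## 5. Limits of Convex Regularization

For sparse sequences, the convex $\ell^1$ norm is as good as the non-convex penalties in Example 2.7. We now show that the situation changes when a singularity can move continuously. For a function $g$ of one variable and $t_0<t_1<t_2$, write

$$g[t_0,t_1]:=\frac{g(t_1)-g(t_0)}{t_1-t_0},\qquad\Delta g:=g[t_1,t_2]-g[t_0,t_1].$$

The proof uses the principle that convexity restricts the turning of singular sets, familiar from the work of Zajíček [24].

**Theorem 5.1** *Let $g\colon(0,1)\to X$ be bounded, and let $\langle g(\cdot),z\rangle$ have a bounded second derivative for all $z$ in a dense subspace of $Z$. Assume that, for some $c>0$ and $0\le\theta<1$,*

$$\|\Delta g\|\ge c\,(t_2-t_0)^\theta\qquad\text{for all }t_0<t_1<t_2.\tag{15}$$

*Let $\mathcal R\colon X\to\mathbb R\cup\{\infty\}$ be proper, convex and norm lower semi-continuous. Then the set $N$ of those $t$ for which $g(t)$ is not slow has $\sigma$-finite $\theta$-dimensional Hausdorff measure. If $\theta=0$, it is countable.*

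Proof: Choose the $z_k$ in the given subspace. Put $r(t):=\mathcal R(g(t))$, and fix $w_k\in\operatorname{Dom}\mathcal R$ with $\mathcal R(w_k)\to\inf\mathcal R$. For each $t\in N$ there is $n$ with

$$\overline{L(g(t))}-g(t)\subset C_n.\tag{16}$$

Moreover, $t$ is of one of three types: $r(t)=\infty$, or $r(t)=\inf\mathcal R$, or $\mathcal R(w_k)+1/k\le r(t)<\infty$ for some $k$.

By assumption, $p_n(\Delta g)\le M_n(t_2-t_0)$ for some $M_n$. Since $\theta<1$, we can split $N$ into countably many sets $N'$ on which the type, $n$ and $k$ are constant, and whose diameter is so small that

$$n\,p_n(\Delta g)\le\tfrac12\|\Delta g\|\qquad\text{for all }t_0<t_1<t_2\text{ in }N'.\tag{17}$$

For such a triple, write $t_1=\lambda t_0+(1-\lambda)t_2$ and set $x:=\lambda g(t_0)+(1-\lambda)g(t_2)$. Then

$$x-g(t_1)=\kappa\,\Delta g,\qquad\kappa:=\frac{(t_1-t_0)(t_2-t_1)}{t_2-t_0}.$$

For the first two types, $\overline{L(g(t_1))}$ equals $\overline{\operatorname{Dom}\mathcal R}$ or $\arg\min\mathcal R$, respectively. This convex set contains $g(t_0)$ and $g(t_2)$, and hence $x$. By (16), $\Delta g\in C_n$, which contradicts (15) and (17). Thus $N'$ has at most two points.

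For the third type, convexity gives $\mathcal R(x)\le r(t_1)+\kappa\Delta r$. If $s>k\kappa(\Delta r)^+$, it follows that

$$\mathcal R\Bigl(\frac{x+sw_k}{1+s}\Bigr)\le r(t_1)+\frac{\kappa\Delta r-s/k}{1+s}<r(t_1).$$

By (16), we have $\kappa\Delta g+s(w_k-g(t_1))\in C_n$. With $B:=\sup_t\|w_k-g(t)\|$, inequality (17) yields $\frac\kappa2\|\Delta g\|\le(n+1)sB$. Letting $s$ decrease to $k\kappa(\Delta r)^+$ and using (15), we find $c'>0$ such that

$$\Delta r\ge c'(t_2-t_0)^\theta\qquad\text{for all }t_0<t_1<t_2\text{ in }N'.$$

In particular, the difference quotients of $r$ on $N'$ are increasing.

Fix $a<a'\le b'<b$ in $N'$. Given $t_1<\dots<t_m$ in $N'\cap[a',b']$, put $t_0:=a$ and $t_{m+1}:=b$. Summation over consecutive triples gives

$$c'\sum_{i=1}^m(t_{i+1}-t_{i-1})^\theta\le r[t_m,b]-r[a,t_1]\le r[b',b]-r[a,a'].$$

Hence an $\varepsilon$-separated subset of $N'\cap[a',b']$ has $O(\varepsilon^{-\theta})$ points. Therefore $N'\cap[a',b']$ has finite $\theta$-dimensional Hausdorff measure, and it is finite if $\theta=0$. Countably many such sets cover $N'$, apart from its minimum and maximum if these exist. □

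**Corollary 5.2** *Consider either the steps $g(t)=\operatorname{sgn}(\cdot-t)$ in $X=\mathcal M([0,1])$ or the ramps $g(t)=\max\{\cdot-t,0\}$ in $X=L^2(0,1)$, with $0<t<1$.*

*(i) There is a regularization term that yields the rate $O(\delta)$ at every $g(t)$ for every admissible operator.*

*(ii) For every proper, convex, norm lower semi-continuous $\mathcal R$, all but countably many steps are slow. All ramps are slow outside a parameter set of Hausdorff dimension at most $1/2$.*

*(iii) For every such convex $\mathcal R$ and every index function $\varphi$, there is one injective, completely continuous $F\colon X\to\ell^2$ such that $E(g(t),\delta)\ne O(\varphi(\delta))$ for all $t$ in a dense $G_\delta$ subset of $(0,1)$.*

Proof: Part (i) follows from Theorem 4.2 for steps, and from Example 2.5(iii) and Theorem 3.3 for ramps.

For (ii), apply Theorem 5.1 with the polynomials as dense subspace. For steps, $\|\Delta g\|=4$. For ramps, $\Delta g$ is the hat function of height one on $[t_0,t_2]$, so $\|\Delta g\|^2=(t_2-t_0)/3$.

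For (iii), apply Proposition 3.8 to a countable dense set of slow parameters, and use that $g$ is norm continuous. □

## 6. Conclusion

In duals of separable Banach spaces, the operator independent linear rate known from sparse regularization is available exactly on countable unions of finite-dimensional Lipschitz graphs. A single completely continuous operator detects this property, and a single regularization term then serves all admissible operators. On Suslin sets without this property, no operator independent rate exists for any method.

The analogy between the two applications in [13] thereby becomes precise. A kink of the penalty at zero removes the source condition for sparse sequences. Kinks at the wells, together with the anisotropic total variation, remove it for rectilinear phases without checkerboard contacts. The first effect can be reproduced by a convex term, while the second cannot, already in one dimension.

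The results concern global minimizers and say nothing about the cost of computing them. The constants come from compactness arguments and may be large. The operators in the negative results are constructed for the given rate and the given set or functional, so these results do not exclude good rates for a particular operator.
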